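# What Does a Khatri-Rao Elbow Certify? A Model-Free Converse for Joint Cluster Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

When two datasets describe the same entities, the KRAFTY method of Gao, Lubberts and Pensky multiplies their spectral embeddings row by row and reads the number of joint clusters from an elbow in the scree plot. Its theory assumes the clusters and deduces the elbow. We ask what the elbow implies when no clustering model is assumed. For embeddings of dimensions $K_1$ and $K_2$, an elbow at $K$ certifies exactly $\max(K_1+K_2-K,1)$ mutually orthogonal clusters. A simple algorithm recovers them, with error linear in the ratio of the singular values at the elbow, uniformly in the sample size. For well-conditioned data, a quasi-polynomially small ratio already suffices. These results are stability theorems for Kneser's inequality for entrywise products of subspaces. When $K\ge K_1+K_2-1$, which includes the regime for which KRAFTY was designed, data with connected support can reproduce the scree plot of $K$ perfect clusters exactly. A second Khatri-Rao product resolves this ambiguity.

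## 1. Introduction

### 1.1. Background and Motivation

In multi-view clustering, each view may merge groups that another view separates. Gao et al. (2026) recover the common refinement from the transposed Khatri-Rao product of the single-view embeddings. Concatenating the embeddings, as in MASE (Arroyo et al., 2021), gives rank at most $K_1+K_2$. The product has room for $K_1K_2$ mutually orthogonal clusters, and Gao et al. prove that under their model its scree plot has an elbow at the number of joint clusters.

An analyst uses this result in the opposite direction, seeing an elbow and inferring clusters. For an ordinary data matrix that inference is invalid, since low rank says nothing about clustering. The rows of a Khatri-Rao product, however, are rank-one matrices, and a small subspace can hold a varied collection of these only in special ways. We determine how many clusters an elbow forces and bound how sharp it needs to be.

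### 1.2. Notations

Let $[n]=\{1,\dots,n\}$, and let $\mathcal O_{n,K}$ be the set of $n\times K$ matrices with orthonormal columns. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_{2,\infty}$ is the largest row norm. Singular values $\sigma_j(\cdot)$ are listed in decreasing order and padded with zeros. The transposed Khatri-Rao product $A\odot B$ has rows $A(i,:)\otimes B(i,:)$. The entrywise product and quotient of vectors are $x\circ y$ and $x/y$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 1.3. The Model

The data are two arbitrary matrices $\hat U^{(1)}\in\mathbb R^{n\times K_1}$ and $\hat U^{(2)}\in\mathbb R^{n\times K_2}$, with rows $u_i^\top$ and $v_i^\top$. Write
$$X=\hat U^{(1)}\odot\hat U^{(2)}=\hat U\hat D\hat V^\top+\Xi,\qquad \varepsilon=\frac{\sigma_{K+1}(X)}{\sigma_K(X)},\qquad h=K_1+K_2-K,$$
where $\hat U\hat D\hat V^\top$ is a rank-$K$ truncated SVD. Thus $\hat U$ is the KRAFTY embedding, and a small $\varepsilon$ is an elbow at $K$.

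For $m\le K$, let $\mathcal B_m$ consist of the matrices $U^*\in\mathcal O_{n,K}$ whose rows can be partitioned into $m$ clusters, each containing a nonzero row, so that rows in different clusters are orthogonal. Equivalently, $U^*U^{*\top}$ is block diagonal with $m$ nonzero blocks. Put
$$\Delta_m=\inf_{U^*\in\mathcal B_m}\|\hat U-U^*\|_F .$$
Then $0=\Delta_1\le\dots\le\Delta_K\le2\sqrt K$.

In the model of Gao et al., with joint clustering matrix $Z$, the target $U=Z(Z^\top Z)^{-1/2}$ lies in $\mathcal B_K$. For $m<K$, a cluster may spread over a subspace of dimension greater than one. Each block of $U^*U^{*\top}$ has trace at least one. So if $\|\hat U-U^*\|_F\le1/2$, every cluster has at least $1/(4\|\hat U\|_{2,\infty}^2)$ members.

An elbow need not come from clusters. Take $n\ge5$ and
$$u_i=v_i=\sqrt{2/n}\,\big(\cos(2\pi i/n),\ \sin(2\pi i/n)\big)^\top .$$
The singular values of $\sqrt nX$ are $(\sqrt2,1,1,0)$. This is a perfect elbow at $K=3$, although the points are evenly spaced on a circle. Here $h=1$, and we shall see that this cannot happen when $h\ge2$.

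### 1.4. Related Work

The closest results concern exact rank. Mirandola & Zémor (2015, Theorem 3.3) proved an analogue of Kneser's addition theorem. In our notation, if $X$ has no zero rows, both factors have full column rank, and $\operatorname{rank}X=K$, then the column space of $X$ is a direct sum of at least $h$ nonzero subspaces with disjoint supports. The two-factor splitting theorem of Lovitz & Petrov (2023) gives the same conclusion. Both papers also show that the rank threshold is sharp.

The existence statement in our Theorems 1 and 2 is therefore known when $\varepsilon=0$. Those proofs are inductions on exact dimensions and give no error bounds, whereas a noisy product typically has full rank. Our argument is different, and Theorem 1 uses only $O(\log K)$ scales of error.

Quantitative results under robust Kruskal-rank conditions are due to Bhaskara et al. (2014), and Luo & Yang (2026) give a sharp eigenvalue bound of this type. These conditions require all small sets of rows to be well conditioned. They fail once two rows nearly coincide, as happens in clustered data.

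Several of our tools have precedents.

- The matrix $T_z$ in Appendix A.3 is, up to a sign, the Jacobian of entrywise multiplication. Its generic rank is studied by Antolini et al. (2025), in a line of work going back to Lovász & Yemini (1982).
- Sivan (2026) uses random alternating contractions, followed by a choice from their kernel, to separate the terms of an exact tensor decomposition.
- Our row selection follows the maximal-volume principle of Goreinov & Tyrtyshnikov (2001).
- The exact case of Theorem 4 is akin to the flat extension theorem of Curto & Fialkow (1996). Its proof uses pivots, as in correlation clustering (Ailon et al., 2008).

Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Recovering Clusters from an Elbow

We select $K$ rows of $X$ as anchors and express every row in terms of them. Anchors are grouped together when other rows use them together.

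**Algorithm 1.** *Input:* $X$, $K$ and a number of clusters $m$. *Output:* a partition of $[n]$.

1. Retain the nonzero rows with $\sigma_K(X)\|\Xi(i,:)\|\le2\|\Xi\|_F\|X(i,:)\|$. For these, set $p_i^\top=X(i,:)\hat V/\|X(i,:)\|$.
2. Choose $K$ retained rows, the anchors, whose vectors $p_i$ form a basis in which every retained $p_i$ has coefficients in $[-2,2]$. Let $P$ have these $K$ vectors as rows.
3. Compute $Y=X\hat VP^{-1}$ and $\omega_{kl}=\sum_{i=1}^n\min\{Y(i,k)^2,Y(i,l)^2\}$.
4. Start with the anchors in separate groups. Merge the two groups joined by the largest $\omega_{kl}$, and repeat until $m$ groups remain.
5. Assign each row $i$ to the group of an anchor $k$ maximizing $|Y(i,k)|$.

For Step 2, start from any basis and exchange a row whenever a coefficient exceeds 2 in modulus. Each exchange at least doubles $|\det P|$, which is at most one.

### 2.2. A Second Khatri-Rao Product

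Let $\bar U$ be $\hat U$ with its nonzero rows scaled to unit length. To check whether all $K$ clusters are present, we use the tail of a second scree plot:
$$\mathcal R=\sum_{j>K}\sigma_j^2(\hat U\odot\bar U).$$

## 3. Theoretical Results

### 3.1. Assumptions

Let $\alpha_1^2$ and $\alpha_2^2$ be the least eigenvalues of $\sum_i\|v_i\|^2u_iu_i^\top$ and $\sum_i\|u_i\|^2v_iv_i^\top$, respectively. Define the condition number
$$\kappa=\|X\|_F\big/\min\{\sigma_K(X),\alpha_1,\alpha_2\}.$$

**Assumption 1 (Nondegeneracy).** $\max(K_1,K_2)\le K\le K_1K_2$ and $\kappa<\infty$.

The assumption says that each view contributes its full dimension to the product. It involves no clustering model, and $\kappa$ can be computed from the data. One always has $\kappa\ge\sqrt K$. In the noiseless balanced model of Gao et al., $\kappa$ is of order $\sqrt K$.

### 3.2. Accuracy of Cluster Recovery

**Theorem 1 (A quasi-polynomially sharp elbow forces clusters).** *Let Assumption 1 hold, let $2\le m\le h$, and put*
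$$L=1+\Big\lfloor\log_2\Big(1+\frac K{h-m+2}\Big)\Big\rfloor .\tag{1}$$
*Then*
$$\Delta_m\le\kappa^C\,\varepsilon^{1/(2L+1)} .$$
*If the right side is less than one, the bound holds for some $U^*\in\mathcal B_m$ whose clusters are the output of Algorithm 1.*

Since $L\le\log_2(K+2)$, an elbow ratio $\varepsilon\le(\delta/\kappa)^{C\log K}$ yields all $h$ clusters to accuracy $\delta\in(0,1)$. If $h-m$ is at least a fixed fraction of $K$, then $L$ is bounded and a polynomially small ratio suffices. For fixed $K$, the setting of Gao et al., the dependence on $\varepsilon$ is linear.

**Theorem 2 (Linear rate).** *Under the conditions of Theorem 1, $\Delta_m\le\kappa^{CK}\varepsilon$, with the same guarantee for Algorithm 1.*

**Remark 1.** The power of $\varepsilon$ in Theorem 2 cannot be raised. Take $K=2$, with rows $(1,0),(1,t),(1,1)$ in the first view and $(1,0),(1,0),(1,1)$ in the second. As $t\downarrow0$, $\kappa$ stays bounded and $\varepsilon\asymp t$. Also $\hat U\hat U^\top=I-ww^\top$, where $w$ is proportional to $(1-t/3,-1,t/3)+O(t^2)$. Every off-diagonal entry is at least of order $t$, and hence so is $\Delta_2$.

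Both theorems rest on a statement that does not involve $n$. It says that a combination of $K$ given rank-one matrices can be nearly of rank one only if its coefficients concentrate on one part of a fixed partition.

**Proposition 1 (Stable splitting).** *Let $A\in\mathbb R^{K\times K_1}$ and $B\in\mathbb R^{K\times K_2}$ have unit rows. Suppose that $R\ge K$ and that $\sigma_{K_1}(A)$, $\sigma_{K_2}(B)$ and $\sigma_K(A\odot B)$ are at least $1/R$. For $c\in\mathbb R^K$, put*
$$M(c)=A^\top\operatorname{diag}(c)B,\qquad\beta(c)=\sigma_2(M(c)).$$
*Let $2\le m\le h$ and $\rho\in(0,1)$, and define $L$ by (1). For an absolute constant $C_0$, each of the following graphs on $[K]$ has at least $m$ connected components.*

*(a) Join $k\ne l$ if some unit vector $c$ has $\beta(c)\le\rho^{2L}$ and $\min(|c_k|,|c_l|)>R^{C_0}\rho$.*

*(b) Join $k\ne l$ if some unit vector $c$ has $\min(|c_k|,|c_l|)>R^{C_0K}\beta(c)$.*

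### 3.3. The Number of Clusters That Can Be Certified

A joint clustering defines a bipartite graph $\mathcal G$ without isolated vertices. Its vertices are the $K_1+K_2$ single-view clusters, and its edges are the $K$ joint clusters. Let $Z^{(v)}$ be the single-view clustering matrices, and let $U^{(v)}=Z^{(v)}(Z^{(v)\top}Z^{(v)})^{-1/2}$ be the noiseless embeddings.

**Theorem 3 (Identical scree plots without the clusters).** *Fix $\mathcal G$ with $r<K$ connected components, and let the proportions of the joint clusters tend to positive limits as $n\to\infty$. For large $n$ there are $\hat U^{(v)}\in\mathcal O_{n,K_v}$, $v=1,2$, with the following properties.*

1. *The matrices $\hat U^{(1)}\odot\hat U^{(2)}$ and $[\hat U^{(1)}\mid\hat U^{(2)}]$ have the same column Gram matrices as their noiseless counterparts. In particular, the KRAFTY and MASE scree plots are unchanged, $\varepsilon=0$, and $\kappa$ is bounded.*
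2. *The empirical law of $\sqrt n(u_i,v_i)$ converges to a law whose support has at most $r$ connected components. If $r=1$, this law has no atoms.*
3. *$\liminf_n\Delta_{r+1}>0$.*

For fixed $K_1,K_2,K$, say that an elbow at $K$ *certifies $m$ clusters* if $\Delta_m\to0$ along every sequence of inputs with $\kappa$ bounded and $\varepsilon\to0$.

**Corollary 1.** *Let $\max(K_1,K_2)\le K\le K_1K_2$ and $m\le K$. An elbow at $K$ certifies $m$ clusters if and only if $m\le\max(K_1+K_2-K,1)$.*

A later elbow thus certifies fewer clusters. For $K>K_1+K_2$, where KRAFTY has its main advantage over MASE, the elbow counts the clusters if they exist but does not show that they exist. The statistic $\mathcal R$ supplies the missing information.

**Theorem 4 (Certification of all $K$ clusters).** *For every $\hat U\in\mathcal O_{n,K}$,*
$$\mathcal R\le2\Delta_K^2\qquad\text{and}\qquad\min(\Delta_K^2,1)\le C\mathcal R .$$

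Hence $\mathcal R\to0$ if and only if $\Delta_K\to0$, even when $K$ grows. In particular, $\mathcal R\to0$ whenever $\hat U$ estimates $U$ consistently in Frobenius norm, up to rotation.

## 4. Discussion

The evidence carried by a Khatri-Rao elbow changes at $K=K_1+K_2-1$. A sufficiently sharp elbow before that position forces $K_1+K_2-K$ orthogonal clusters, however the embeddings were produced. From that position on, the scree plot cannot distinguish clusters from a continuum, and a check such as $\mathcal R$ is needed.

We do not know whether the two bounds can be combined into $\Delta_h\le\kappa^C\varepsilon$. The constants have not been optimized, so the theorems do not give practical numerical cutoffs. We have also treated only two views. The exact theorem of Lovitz & Petrov (2023) suggests that for $V$ views the corresponding position is $1+\sum_v(K_v-1)$.

## Appendix A. Proofs

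### A.1. A Rounding Lemma

**Lemma 1.** *Partition $[n]$ into $m$ clusters and $[K]$ into $m$ nonempty groups. Let $Y^0\in\mathbb R^{n\times K}$ have the columns of each group supported on the corresponding cluster. If $\Gamma\in\mathbb R^{K\times K}$ and $\delta=\|\hat U-Y^0\Gamma\|_F<1$, then some $U^*\in\mathcal B_m$ with these clusters satisfies $\|\hat U-U^*\|_F\le2\delta$.*

*Proof.* The matrix $Y^0\Gamma$ has rank $K$, so it has the same column space as $Y^0$. The projection onto this space has $m$ nonzero diagonal blocks and vanishes elsewhere. Hence the polar factor $U^*$ of $Y^0\Gamma$ lies in $\mathcal B_m$. The polar factor is a nearest point of $\mathcal O_{n,K}$, so $\|U^*-Y^0\Gamma\|_F\le\delta$. ∎

### A.2. Proof of Theorems 1 and 2

In this subsection $a\lesssim b$ means $a\le\kappa^Cb$. Since $\kappa^2\ge K\ge2$, this absorbs numerical constants and fixed powers of $K$. Scale the data so that $\|X\|_F=1$. Then $\|\Xi\|_F\lesssim\varepsilon$. We may assume $\varepsilon\le\kappa^{-C_1}$ for a large absolute $C_1$, because otherwise both bounds exceed $2\sqrt K$ when $C$ is large.

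**The anchors are well conditioned.** The rows discarded in Step 1 have total squared norm at most $\sigma_K^2(X)/4$. For every unit $q\in\mathbb R^K$, therefore,
$$\tfrac34\sigma_K^2(X)\le\sum_{i\text{ retained}}\|X(i,:)\|^2(p_i^\top q)^2 .$$
So the retained $p_i$ span $\mathbb R^K$, and Step 2 is possible. After Step 2 the right side is at most $4K\|Pq\|^2$. Hence $\|P^{-1}\|\lesssim1$ and $\|Y\|_F\lesssim1$.

Let $A$ and $B$ have as rows the normalized vectors $u_i$ and $v_i$ of the anchors. By Step 1,
$$A\odot B=P\hat V^\top+\Xi_0,\qquad\Xi_0\hat V=0,\qquad\|\Xi_0\|_F\lesssim\varepsilon .$$
In particular $\sigma_K(A\odot B)\ge\sigma_K(P)$. Let $c_i^\top$ be the rows of $Y$. Since $X-Y(A\odot B)=\Xi-Y\Xi_0$,
$$\sum_i\beta(c_i)^2\le\sum_i\|u_iv_i^\top-M(c_i)\|_F^2\lesssim\varepsilon^2.\tag{A1}$$
For a unit $q\in\mathbb R^{K_1}$ we have $\|q^\top M(c_i)\|\le\|c_i\|\|Aq\|$. Thus
$$\alpha_1\le\Big(\sum_i\|q^\top u_iv_i^\top\|^2\Big)^{1/2}\le\|Y\|_F\|Aq\|+\kappa^C\varepsilon .$$
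For large $C_1$ this gives $\sigma_{K_1}(A)\ge\kappa^{-C}$, and the same argument applies to $B$. Proposition 1 therefore applies with $R=\kappa^C$.

**Weights between components are small.** Suppose $k$ and $l$ lie in different components of graph (b). By homogeneity and (A1), $\omega_{kl}\le\delta^2$ with $\delta=\kappa^{CK}\varepsilon$. This value of $\delta$ is used for Theorem 2, and for Theorem 1 when $\varepsilon=0$.

For Theorem 1 with $\varepsilon>0$, take $\rho=\varepsilon^{1/(2L+1)}$, and let $k,l$ lie in different components of graph (a). Rows with $\beta(c_i)\le\rho^{2L}\|c_i\|$ contribute at most $R^{2C_0}\rho^2\|Y\|_F^2$ to $\omega_{kl}$. The other rows contribute at most $\rho^{-4L}\sum_i\beta(c_i)^2\lesssim\rho^2$. So $\omega_{kl}\le\delta^2$ with $\delta=\kappa^C\rho$.

**Rounding.** In either case, the graph of pairs with $\omega_{kl}>\delta^2$ has at least $m$ components. Step 4 merges in decreasing order of weight, so it stops with $\omega_{kl}\le\delta^2$ for all pairs in different groups.

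Obtain $Y^0$ from $Y$ by setting to zero the entries of each row outside its assigned group. Each row keeps an entry of largest modulus, so $\|Y-Y^0\|_F\le K\delta$. Now $\hat U=Y\Gamma$ with $\Gamma=P\hat D^{-1}$, and $\|\Gamma\|\lesssim1$. Hence $\|\hat U-Y^0\Gamma\|_F\lesssim\delta$. If the left side is less than one, Lemma 1 completes the proof. Otherwise the asserted bound exceeds $2\sqrt K$ for large $C$. ∎

### A.3. Proof of Proposition 1

In this subsection $a\lesssim b$ means $a\le R^Cb$, and $O(b)$ denotes a vector or matrix of norm $\lesssim b$. The constants $C$ never depend on $C_0$. The hypotheses imply $K_1,K_2\le K$, so $2\le h\le K$.

The plan is to find at least $m$ independent functions on $[K]$ that change little along edges. They come from the approximate kernel of a random matrix.

Let $N=K_1+K_2$. For $z=(z',z'')\in\mathbb R^{K_1}\times\mathbb R^{K_2}$ and $c\in\mathbb R^K$, define
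$$T_z=\big[\operatorname{diag}(Bz'')A\ \big|\ {-\operatorname{diag}(Az')B}\big]\in\mathbb R^{K\times N},\qquad\Omega(c)=\begin{pmatrix}0&M(c)\\-M(c)^\top&0\end{pmatrix}.$$
The matrix $T_z$ is linear in $z$, and
$$T_z\xi=-T_\xi z,\qquad T_z^\top c=\Omega(c)z,\qquad\|c\|\lesssim\|\Omega(c)\| .\tag{A2}$$
The last relation follows from $\sigma_K(A\odot B)\ge1/R$. Truncating $M(c)$ to rank one gives orthonormal vectors $p_c,q_c\in\mathbb R^N$ such that
$$\Omega_0(c)=\|M(c)\|(p_cq_c^\top-q_cp_c^\top)\quad\text{satisfies}\quad\|\Omega(c)-\Omega_0(c)\|=\beta(c).$$

Write $T=T_z$, $x=Az'$ and $y=Bz''$. For $\tau>0$, put
$$Q_\tau=\tau^2(T^\top T+\tau^2I)^{-1},\qquad\Pi_\tau=\tau^2(TT^\top+\tau^2I)^{-1}.$$
Both matrices have norm at most one, and the SVD of $T$ gives
$$T^\top\Pi_\tau=(TQ_\tau)^\top,\qquad\|TQ_\tau\|\le\tau,\qquad\|(I-\Pi_\tau)\eta\|\le\|T^\top\eta\|/\tau.\tag{A3}$$
Let $H_\tau$ be the span of the eigenvectors of $T^\top T$ with eigenvalues at most $\tau^2$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $\partial_j$ denote differentiation in the $j$th coordinate of $z$.

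**Lemma 2 (Choice of $z$).** *Let $\mathcal W$ be a set of at most $K^2$ unit vectors in $\mathbb R^K$, and let $\mathcal T$ be a set of at most $2K$ positive numbers. There is a point $z$ at which the following hold for all $c\in\mathcal W$ and $\tau\in\mathcal T$.*

*(i) $\|z\|\lesssim1$, $\max_k|x_k|^{-1}\lesssim1$ and $|p_c^\top z|^{-1}\lesssim1$.*

*(ii) Every entry $f$ of $Q_\tau$, $TQ_\tau$, $\Pi_\tau$ and $(I-\Pi_\tau)c$ satisfies $|\partial_jf|\lesssim|f|$ for all $j$.*

*(iii) $\|c_F\|\lesssim2^K\|T^\top c_F\|$ for all $F\subseteq[K]$, where $c_F$ is $c$ with the entries outside $F$ set to zero.*

*Proof.* Draw $z$ from the standard Gaussian law, and let $t=R^C$. Each of the variables $x_k$ and $p_c^\top z$ is standard normal, so it is smaller than $1/t$ in modulus with probability at most $1/t$. Also $\mathbb P(\|z\|>t)\le N/t^2$.

Each $f$ in (ii) is a ratio of polynomials of degree at most $D=4K$, with positive denominator. Fix all coordinates except the $j$th. If $f$ vanishes on this line, so does $\partial_jf$. Otherwise $\partial_jf/f$ is a sum of at most $2D$ terms $\pm(z_j-\zeta)^{-1}$ with $\zeta\in\mathbb C$. Its modulus exceeds $t$ only if $z_j$ is within $2D/t$ of some such $\zeta$. This has probability at most $4D^2/t$.

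For (iii), project $z$ on a leading right singular vector of $\Omega(c_F)$. This shows that $\|\Omega(c_F)z\|<2^{-K}t^{-1}\|\Omega(c_F)\|$ has probability at most $2^{-K}/t$. A union bound and (A2) finish the proof. ∎

Fix such a point $z$. To a unit vector $\xi=(\xi',\xi'')\in\mathbb R^N$ associate
$$g=(A\xi')/x\in\mathbb R^K,\qquad G=\operatorname{diag}(g).$$
The vector $g$ is linear in $\xi$, and $\|G\|\lesssim1$.

**Lemma 3.** *For every unit $\xi$,*
$$1\lesssim\|g\|_\infty+\|T\xi\|.\tag{A4}$$
*For each $c\in\mathcal W$ there is a real $\lambda$ with $|\lambda|\lesssim1$ and*
$$\|T^\top(G-\lambda I)c\|\lesssim\beta(c)+\|T\xi\|.\tag{A5}$$
*If $\tau\in\mathcal T$ and $\xi\in H_\tau$, then for all $\eta\in\mathbb R^K$,*
$$\|T^\top G\eta\|\lesssim\|T^\top\eta\|+\tau\|\eta\|.\tag{A6}$$

*Proof.* By definition, $A\xi'=g\circ x$ and $B\xi''=g\circ y-(T\xi)/x$. These identities give (A4), and also
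$$T_\xi=GT+O(\|T\xi\|).\tag{A7}$$

For (A5), take $\lambda=p_c^\top\xi/p_c^\top z$. Then
$$\Omega_0(c)(\xi-\lambda z)=-p_c\,\frac{\xi^\top\Omega_0(c)z}{p_c^\top z}.$$
Since $\xi^\top\Omega(c)z=c^\top T\xi$, this vector is $O(\beta(c)+\|T\xi\|)$. The same then holds for $\Omega(c)(\xi-\lambda z)$. By (A2) and (A7), the latter equals $T^\top(G-\lambda I)c+O(\|T\xi\|)$.

For (A6), write $\xi=Q_\tau\xi_0$ with $\|\xi_0\|\le2$. The product rule gives
$$\{\partial_j(TQ_\tau)\}\xi_0=T_{e_j}\xi+T(\partial_jQ_\tau)\xi_0 .$$
By Lemma 2(ii) and (A3), the left side is $O(\tau)$ and $(\partial_jQ_\tau)\xi_0=O(1)$. By (A2) and (A7), $T_{e_j}\xi=-GTe_j+O(\tau)$. Hence $GT=TJ+O(\tau)$ for some $J=O(1)$. Transposing gives (A6). ∎

Now suppose that graph (a) or graph (b) has fewer than $m$ components. For each edge choose a unit vector $c$ witnessing it, and let $\mathcal W$ be the set of these vectors. Choose a root vertex in each component.

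#### Part (a)

Apply Lemma 2 with $\mathcal T=\{\rho,\rho^2,\dots,\rho^{2L}\}$. This is allowed because $L\le K$.

**Step 1: an interval containing few singular values.** Let $d_1,\dots,d_K$ be the singular values of $T$, with left singular vectors $\eta_1,\dots,\eta_K$. For $0\le i\le L$, let $s_i$ count the $d_a$ that are at most $\rho^{2(L-i)}$. Put $q=h-m+2$. Some $i<L$ satisfies
$$s_{i+1}-s_i\le s_i+q-1.\tag{A8}$$
Otherwise $s_{i+1}+q\ge2(s_i+q)$ for every $i<L$. That gives $K+q\ge2^Lq$, contradicting (1).

Fix such an $i$ and set $\tau=\rho^{2(L-i)-1}$. Then
$$\rho^{2L}\le\tau\rho,\qquad\tau\le\rho,\qquad\dim H_{\tau\rho}=h+s_i .$$
Let $E$ have as columns the $w=s_{i+1}-s_i$ vectors $\eta_a$ with $d_a\in(\tau\rho,\tau/\rho]$. Choose a set $\mathcal I$ of $w$ rows for which the square submatrix $E_{\mathcal I}$ has the largest absolute determinant. By Cramer's rule, the entries of $EE_{\mathcal I}^{-1}$ lie in $[-1,1]$. Hence $\|E_{\mathcal I}^{-1}\|\le K$. If $w=0$, all terms involving $E$ below are absent.

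Require $g$ to be constant on $\mathcal I$ and zero at the roots. By (A8), these are at most $(s_i+h-m)+(m-1)<h+s_i$ linear conditions. Some unit $\xi\in H_{\tau\rho}$ satisfies them.

**Step 2: $G$ almost commutes with $\Pi=\Pi_\tau$.** Write $[G,\Pi]=G\Pi-\Pi G$. Apply (A6) at level $\tau\rho$ to obtain
$$d_a|\eta_a^\top G\eta_b|\le\|T^\top G\eta_b\|\lesssim d_b+\tau\rho .$$
For $d_a\ge d_b$, the corresponding eigenvalues of $\Pi$ differ by at most $\tau^2d_a^2/\{(d_a^2+\tau^2)(d_b^2+\tau^2)\}$. With $\psi(d)=\tau d/(d^2+\tau^2)$, it follows that
$$|\eta_a^\top[G,\Pi]\eta_b|\lesssim\psi(d_a)\{\psi(d_b)+\rho\}.$$
We have $\psi\le1$ everywhere, and $\psi\le\rho$ outside $(\tau\rho,\tau/\rho]$. Since $[G,\Pi]$ is skew-symmetric, this gives
$$[G,\Pi]=ESE^\top+O(\rho),\qquad S=E^\top[G,\Pi]E .$$
The $(k,l)$ entry of $[G,\Pi]$ is $(g_k-g_l)\Pi_{kl}$, which vanishes for $k,l\in\mathcal I$. Thus $E_{\mathcal I}SE_{\mathcal I}^\top=O(\rho)$, so $S=O(\rho)$. We conclude that
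$$[G,\Pi]=O(\rho).\tag{A9}$$

**Step 3: $g$ changes little along edges.** Fix $c\in\mathcal W$. Put $\Phi=G-\lambda I$, with $\lambda$ from (A5), and put $r=(I-\Pi)c$. By (A5), $T^\top\Phi c=O(\tau\rho)$. By (A3) and (A9),
$$\Phi r=(I-\Pi)\Phi c-[G,\Pi]c=O(\rho).\tag{A10}$$

Now hold $\Phi$ and $\tau$ fixed, and regard $T$, $\Pi$ and $r$ as functions of $z$. The identity
$$\Omega(\Phi c)z=T^\top\{\Phi r+[\Phi,\Pi]c\}+T^\top\Pi\Phi c$$
holds for every $z$. Differentiating at our chosen point gives
$$\Omega(\Phi c)e_j=T_{e_j}^\top\{\Phi r+[\Phi,\Pi]c\}+T^\top\{\Phi\,\partial_jr+[\Phi,\partial_j\Pi]c\}+\{\partial_j(T^\top\Pi)\}\Phi c .$$
The first term is $O(\rho)$ by (A9) and (A10). For the second term, $\Phi$ is diagonal, so Lemma 2(ii) applies entry by entry:
$$|(g_k-\lambda)\partial_jr_k|\lesssim|(g_k-\lambda)r_k|\lesssim\rho,\qquad|(g_k-g_l)\partial_j\Pi_{kl}|\lesssim|(g_k-g_l)\Pi_{kl}|\lesssim\rho .$$
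The third term is $O(\tau)$ by Lemma 2(ii) and (A3), and $\tau\le\rho$. Hence $\Omega(\Phi c)=O(\rho)$, and (A2) gives $\Phi c=O(\rho)$.

If $c$ witnesses the edge $kl$, then
$$|g_k-g_l|\le|g_k-\lambda|+|g_l-\lambda|\lesssim\frac{\rho}{\min(|c_k|,|c_l|)}\le R^{-C_0}.$$
Summing along paths from the roots gives $\|g\|_\infty\lesssim R^{-C_0}$. The graph has fewer than $K$ components, so it has an edge, which forces $\rho<R^{-C_0}$. Thus $\|T\xi\|\le\tau\rho<R^{-C_0}$. For large $C_0$, these two bounds contradict (A4).

#### Part (b)

Choose $\tau>0$ so small that every edge $kl$ and its witness $c$ satisfy
$$\min(|c_k|,|c_l|)>R^{C_0K}\{\beta(c)+\tau\}.\tag{A11}$$
Apply Lemma 2 with $\mathcal T=\{\tau\}$. Since $\dim\ker T\ge h\ge m$, some unit $\xi\in\ker T$ has $g=0$ at all the roots. By (A4), $\|g\|_\infty\ge R^{-C}$.

Between zero and an entry of $g$ of largest modulus lies an interval $(b-\delta,b+\delta)$, with $\delta\ge R^{-C}$, that contains no entry of $g$. On a path from that entry's vertex to its root, some edge $kl$ has $g_k$ and $g_l$ on opposite sides of $b$. Let $c$ be its witness, and take $\lambda$ from (A5). Put $F=\{j:g_j>b\}$ if $\lambda\le b$, and $F=\{j:g_j<b\}$ otherwise. Then $F$ contains $k$ or $l$.

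Equip $\mathbb C^K$ with the norm $\|\eta\|_*=\|T^\top\eta\|+\tau\|\eta\|$. By (A6), applied to real and imaginary parts, $G$ has operator norm $\lesssim1$ in this norm. By (A5),
$$\|(G-\lambda I)c\|_*\lesssim\beta(c)+\tau .$$

Let $\gamma\subset\mathbb C$ be the positively oriented boundary of the $\delta/2$-neighbourhood of the convex hull of $\{g_j:j\in F\}$. It has length $\lesssim1$ and stays at distance at least $\delta/2$ from $\lambda$ and from every $g_j$. Of these points it encloses exactly the $g_j$ with $j\in F$. Since $\prod_j(G-g_jI)=0$, telescoping gives
$$(tI-G)^{-1}=\sum_{a=1}^K\frac{\prod_{j<a}(G-g_jI)}{\prod_{j\le a}(t-g_j)} .$$
For $t\in\gamma$, this operator has norm at most $R^{CK}$ with respect to $\|\cdot\|_*$. Cauchy's formula, applied to each coordinate, gives
$$c_F=\frac1{2\pi\mathrm i}\oint_\gamma\frac{(tI-G)^{-1}(G-\lambda I)c}{t-\lambda}\,dt .$$
Therefore $\|T^\top c_F\|\le\|c_F\|_*\le R^{CK}\{\beta(c)+\tau\}$. By Lemma 2(iii),
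$$\min(|c_k|,|c_l|)\le\|c_F\|\le R^{CK}\{\beta(c)+\tau\}.$$
This contradicts (A11) for large $C_0$. ∎

### A.4. Proof of Theorem 3 and Corollary 1

Divide the members of each joint cluster as evenly as possible among those endpoints of its edge that have degree at least two. Let $S_w$ be the set given to vertex $w$. Members of isolated edges are not assigned. Let $O\in\mathcal O_{n,n}$ fix the unassigned coordinates and act on each $S_w$ by an orthogonal matrix $O_w$ with $O_w\mathbf1=\mathbf1$. Define $\hat U^{(v)}=OU^{(v)}$.

On $S_w$, one of the two noiseless embeddings has identical rows, so $O_w$ leaves it unchanged. Hence
$$\hat U^{(1)}\odot\hat U^{(2)}=O\,(U^{(1)}\odot U^{(2)}),$$
and both Gram matrices are preserved. Moreover, $nX^\top X$ converges to a diagonal matrix that is positive exactly on the edges of $\mathcal G$. The matrices defining $\alpha_1$ and $\alpha_2$ are the partial traces of $X^\top X$, so $\kappa$ is bounded. This proves property 1.

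We now choose $O_w$. If $w$ has degree $d$, the restriction of $Z$ to $S_w$ can be written as $\mathbf1\mu^\top+W\Sigma$, where $W$ has $d-1$ orthonormal columns orthogonal to $\mathbf1$. Let the rows of $\Gamma$ be the first $|S_w|$ terms of an independent $N(0,I_{d-1})$ sequence, with their mean subtracted. Take $O_w$ fixing $\mathbf1$ with $O_wW=\Gamma(\Gamma^\top\Gamma)^{-1/2}$.

By the strong law, for almost every such sequence, the empirical law of the rows of $OZ$ in $S_w$ converges to a Gaussian law. Its mean is $\mu_w=\lim\mu$ and its covariance is $\operatorname{diag}(\mu_w)-\mu_w\mu_w^\top$. Its support $\mathcal A_w$ is the affine hull of the standard basis vectors of $\mathbb R^K$ indexed by the edges at $w$. An isolated edge contributes a point mass at its basis vector.

Two edges sharing a vertex have their basis vectors in a common $\mathcal A_w$. So the support of the limiting row law of $OZ$ is a union of $r$ connected sets. It also spans $\mathbb R^K$ and avoids the origin. The vectors $\sqrt n(u_i,v_i)$ are the images of the rows of $OZ$ under linear maps that converge to a map injective on each $\mathcal A_w$. If $r=1$, there is no isolated edge. This proves property 2.

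Up to rotation, $\hat U=OZ(Z^\top Z)^{-1/2}$. The rows of $\sqrt n\hat U$ therefore have a limiting law $\nu$ whose support is again a union of $r$ connected sets, spans $\mathbb R^K$, and avoids the origin.

Suppose $\Delta_{r+1}\to0$ along a subsequence. Then there are decompositions of $\mathbb R^K$ into $r+1$ nonzero orthogonal subspaces such that the mean squared distance from these rows to the union of the subspaces tends to zero. By compactness, $\nu$ is supported on one such union. The subspaces meet only at the origin, so each connected part of the support lies in a single subspace. Thus $r$ of the subspaces span $\mathbb R^K$, a contradiction. This proves property 3.

In Corollary 1, sufficiency follows from Theorem 2 and $\Delta_1=0$. For necessity, we need a graph with $K$ edges, no isolated vertices and $\max(h,1)$ components. If $h\ge1$, take $h-1$ isolated edges and a spanning tree on the remaining vertices. If $h<1$, add $1-h$ edges to a spanning tree. Theorem 3 applies unless $\max(h,1)=K$, in which case there is nothing to prove. ∎

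### A.5. Proof of Theorem 4

Let $t_i^\top$ be the nonzero rows of $\hat U$. Put $w_i=\|t_i\|^2$, and let $\theta_{ij}\in[0^\circ,90^\circ]$ be the angle between the lines through $t_i$ and $t_j$.

The rows of any $U^*\in\mathcal B_K$ lie on $K$ orthogonal lines. If $t_i$ makes angle $\theta$ with the line of a unit vector $a$, then the squared distance from $t_i\otimes t_i/\|t_i\|$ to the line of $a\otimes a$ is $w_i(1-\cos^4\theta)\le2w_i\sin^2\theta$. Summing over $i$ and applying the Eckart–Young theorem gives $\mathcal R\le2\Delta_K^2$.

For the converse, define
$$\delta_i=\sum_jw_j\cos^2\theta_{ij}\sin^2\theta_{ij},$$
and note that $\sum_jw_j\cos^2\theta_{ij}=1$. The singular values $s_a$ of $\hat U\odot\bar U$ satisfy $\sum_as_a^2=K$ and $\sum_as_a^4=\sum_{i,j}w_iw_j\cos^4\theta_{ij}$. The Cauchy–Schwarz inequality, applied to the first $K$ of them, gives
$$\sum_iw_i\delta_i=K-\sum_as_a^4\le K-(K-\mathcal R)^2/K\le2\mathcal R.\tag{A12}$$

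Call $i$ *good* if $\delta_i<\delta_0=\tfrac12\sin^210^\circ$. For good $i$,
$$\sum_{j:\,\theta_{ij}\le10^\circ}w_j\cos^2\theta_{ij}\ge\tfrac12.\tag{A13}$$
If also $\theta_{ii'}\in[25^\circ,65^\circ]$, then each $j$ in this sum has $\theta_{i'j}\in[15^\circ,75^\circ]$. Hence $\delta_{i'}\ge1/32>\delta_0$, and $i'$ is not good. It follows that $\theta_{ii'}<25^\circ$ is an equivalence relation on the good indices, and that different classes are more than $65^\circ$ apart.

Suppose there are $r$ classes. In class $k$, choose an index $i_k$ minimizing $\delta_i$, and set
$$a_k=t_{i_k}/\|t_{i_k}\|,\qquad S_k=\{j:\theta_{i_kj}<25^\circ\}.$$
The sets $S_k$ are disjoint and cover the good indices. Every $j\in S_k$ has $\delta_j\ge\delta_{i_k}$, and $\sum_{j\in S_k}w_j\ge1/2$ by (A13). Thus (A12) gives $\sum_k\delta_{i_k}\le4\mathcal R$.

Let $\Gamma\in\mathbb R^{r\times K}$ have rows $a_k^\top$. Let $Y^0(j,k)=t_j^\top a_k$ for $j\in S_k$, with all other entries zero. Then
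$$\|\hat U\Gamma^\top-Y^0\|_F^2\le\frac{4\mathcal R}{\sin^225^\circ},\qquad\|\hat U-Y^0\Gamma\|_F^2\le\frac{4\mathcal R}{\cos^225^\circ}+\frac{2\mathcal R}{\delta_0}.$$
The last term bounds the total weight of the indices that are not good, by (A12).

If either right side is at least $1/2$, then $\mathcal R$ is bounded below by an absolute constant and the claim is immediate. Otherwise, the columns of $Y^0$ are orthogonal with squared norms at least $1/2$, so the first inequality forces $r\le K$. The second forces $r\ge K$. Add the indices outside $\bigcup_kS_k$ to $S_1$. Lemma 1 with $m=K$ now gives $\Delta_K^2\le C\mathcal R$. ∎
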